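# The Privacy Threshold of Exact Byzantine Resilience in Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

When honest workers add Gaussian noise to their gradients for differential privacy (DP), the classical theory of $(\alpha,f)$-Byzantine resilience only yields convergence up to an error floor. We ask how much privacy is compatible with *exact* resilience when the mechanism and the aggregation rule may both be redesigned. For $n$ workers, of which $1\le f\le n/3$ are Byzantine, and a model with $d$ parameters, we show that the smallest feasible per-step pure DP budget is $\Theta((f+\ln d)/n)$. Without Byzantine workers it is $0$, so the first faulty worker already costs $\ln d/n$. In high dimension there is a second threshold, at $\epsilon\asymp\sqrt{\ln d/n}$. Between the two, exact resilience incurs a slowdown of $d^{\Theta(\ln d/(n\epsilon^2))}$. Above both, it is as efficient as in an attack-free system, up to a constant. Simple voting schemes attain these bounds, and the lower bounds hold for arbitrary mechanisms and aggregation rules.

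## 1 Introduction

In the parameter-server architecture, $n$ workers send gradient information to a server that updates a model. The server may be curious, so honest workers randomize their messages. Some workers may be Byzantine, so the server uses a robust gradient aggregation rule (GAR). The classical requirement on a GAR is $(\alpha,f)$-Byzantine resilience (BR) [2]: under any attack, its expected output must correlate positively with the true gradient.

Guerraoui, Gupta, Pinot, Rouault and Stephan [1] studied this system for workers that share a dataset and have a per-step privacy budget. They showed that Gaussian noise always violates the variance-to-norm (VN) condition, the usual certificate of BR. They then relaxed the condition to gradients of norm larger than some $\eta>0$, which leaves an error floor $\eta^2$. They noted that the VN condition is only sufficient, and suggested examining other mechanisms. This leads to a quantitative question: ***What is the smallest privacy budget at which some mechanism and some GAR achieve $\eta=0$?***

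We determine this budget up to a universal constant. Our contributions are as follows.

**1. Exact resilience by voting.** Changing the noise does not rescue the VN condition: no unbiased mechanism satisfies it unless $\delta$ exceeds a constant fixed by the GAR (Section 3.2). Resilience itself is nevertheless attainable. It suffices that workers cast private votes for a single descent direction (Section 3.3).

**2. A matching impossibility result.** No scheme improves on voting by more than a constant factor in $\epsilon$ (Section 3.4).

**Theorem (Informal).** *For $1\le f\le n/3$, an $\epsilon$-DP mechanism with an exactly resilient GAR exists if and only if $n\epsilon\gtrsim f+\ln d$.*

The main difficulty is the term $\ln d$. It must hold for GARs of arbitrarily large variance, which can exploit very rare patterns of messages. Our own scheme does so near the threshold.

**3. The cost of exact resilience.** In high dimension, we determine the best signal-to-noise ratio of an exactly resilient step, up to a constant in the exponent. It is polynomial in $1/d$ precisely when $n\epsilon^2\gtrsim\ln d$. Above this second threshold, Byzantine workers cost only a constant factor.

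### Closely related prior works

The negative results of [1, 3] concern additive noise. Later methods reduce the effect of noise by tracking each worker over time [4, 5, 6], and so do not decide whether a single step can be resilient. Private sign-based methods [8, 9] randomize every coordinate. By Lemma 2 below, treating the coordinates separately with budget $\epsilon/d$ each requires $n\epsilon\ge fd/3$ for exact resilience. We replace the product $fd$ by the sum $f+\ln d$ and prove this optimal. The closest lower bounds are the manipulation attacks of Cheu, Smith and Ullman [10], which have no dimension-dependent manipulation term for Euclidean mean estimation. Appendix A gives details and credits the tools we use.

## 2 Problem Setting and Background

As in [1], all workers hold the same dataset of $m$ points and minimize its average loss $Q:\mathbb R^d\to\mathbb R$. We assume that $Q$ is $L$-smooth with finite infimum $Q^*$, and that per-sample gradients have norm at most $C$.

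At a given step, the private input is the list $x=(x_1,\dots,x_m)$ of per-sample gradients. Its mean is $g=\nabla Q(\theta)$. Schemes must handle every such list. All of them already occur for the Huber loss, whose gradient at a data point $z$ is the projection of $\theta-z$ onto the ball of radius $C$.

A *scheme* consists of a mechanism $\mathcal M$, with values in an arbitrary measurable space $\mathcal Y$, and a measurable GAR $F:\mathcal Y^n\to\mathbb R^d$. Honest workers send independent samples from $\mathcal M(x)$. We write $R$ for the output of $F$.

**Threat model.** An *attack* first fixes a set of at most $f<n/2$ workers. As in [2], it then chooses their messages knowing $x$ and the honest messages. It may be randomized.

### 2.1 Differential Privacy

A scheme is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(x)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(x')\in O]+\delta$ for every event $O$ and all lists $x,x'$ that differ in one entry. We write $\epsilon$-DP when $\delta=0$. This is the per-step, per-worker budget of [1].

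### 2.2 Byzantine Resilience

Let $G$ be an honest message in $\mathbb R^d$ with $\mathbb E G=g\neq0$. The $(\alpha,f)$-BR condition requires $\langle\mathbb E R,g\rangle\ge(1-\sin\alpha)\|g\|^2$ under every attack, with $\alpha<\pi/2$. It also requires the moments of $R$ of order $2,3,4$ to be controlled by those of $G$. Our threshold lower bound uses only the following consequence, which makes sense for any message space.

**Definition 1 (Exact resilience).** A scheme is *exactly resilient* if, whenever $g\ne0$, the output $R$ is integrable under every attack and $\inf_{\text{attacks}}\langle\mathbb E R,g\rangle>0$.

**Definition 2 (Efficiency).** A scheme has *efficiency* $\rho>0$ if, after multiplying $F$ by a constant, every input and every attack satisfy
$$\mathbb E\|R\|^2\le1,\qquad \langle\mathbb E R,g\rangle\ge\sqrt\rho\,\|g\|.$$

Positive efficiency implies exact resilience. Proposition 2 shows that $1/\rho$ acts as a slowdown factor.

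## 3 Combining Differential Privacy and Exact Resilience

Let $\mathcal V=-\mathcal V$ be a finite set of unit vectors, called the dictionary. By default $\mathcal V=\{\pm e_1,\dots,\pm e_d\}$. Put $p=e^{\epsilon/2}/(1+e^{\epsilon/2})$ and $q=1-p$.

> **Algorithm 1: Distributed descent by private voting.** At step $t$:
>
> 1. The server broadcasts $\theta_t$.
> 2. Each honest worker computes $g=\nabla Q(\theta_t)$ and $v^*=\arg\max_{v\in\mathcal V}\langle v,g\rangle$, breaking ties in a fixed order.
> 3. It sends a random subset of $\mathcal V$, its *ballot*. The ballot contains $v^*$ with probability $p$ and each other vector with probability $q$, all independently.
> 4. The server counts the number $c_v$ of ballots containing each $v$. It computes either the *soft vote* $R_t=\sum_v e^{\lambda c_v}v$, for a parameter $\lambda>0$, or the *plurality vote* $R_t=\arg\max_v c_v$.
> 5. The server sets $\theta_{t+1}=\theta_t-\gamma R_t$.

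With the default dictionary, a ballot has $2d$ bits and aggregation takes $O(nd)$ operations.

### 3.1 Differential Privacy Guarantee

Changing $v^*$ changes the laws of two independent bits, each by a likelihood ratio of at most $p/q=e^{\epsilon/2}$. Each step is therefore $\epsilon$-DP, even if the entire dataset is replaced.

### 3.2 Inapplicability of the VN Condition

The VN condition with constant $\kappa>0$ asks that $\kappa^2\,\mathbb E\|G-g\|^2<\|g\|^2$ whenever $g\ne0$. The following extends Proposition 1 of [1] to all unbiased mechanisms.

**Proposition 1.** *Let $\epsilon<\infty$. An $(\epsilon,\delta)$-DP mechanism with $\mathbb EG=g$ that satisfies the VN condition exists if and only if $\delta>\kappa^2/(1+\kappa^2)$.*

### 3.3 Exact Resilience by Voting

**Theorem 1.** *Let $1\le f<n/2$.*

*(a) For a suitable $\lambda$, the soft vote has positive efficiency whenever*
$$\epsilon\ge\frac4{n-2f}\Big(f\ln\frac{4n}{n-2f}+\ln 2d\Big).$$

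*(b) If $\epsilon\le1$ and $n\epsilon\ge20\max\{f,\ln2d\}$, then for a suitable $\lambda$ the soft vote has efficiency*
$$\frac1{32d^4}\exp\Big(-\frac{200\ln^2(2d)}{n\epsilon^2}\Big).$$

*(c) If $\epsilon\le1$, $n\epsilon\ge20f$ and $n\epsilon^2\ge64\ln 8d$, then the plurality vote has efficiency $1/(4d)$. With a larger dictionary it has efficiency $\frac1{5000}\min\{1,n\epsilon^2/d\}$.*

**Proposition 2.** *Consider a scheme of efficiency $\rho$, scaled as in Definition 2, with step size $\gamma=\sqrt{2(Q(\theta_1)-Q^*)/(LT)}$. Even if the Byzantine set changes at every step,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla Q(\theta_t)\|\le\sqrt{\frac{2L\,(Q(\theta_1)-Q^*)}{\rho T}}.$$

*Moreover, at an arbitrarily small extra cost in $\epsilon$, the ballots of Theorem 1 can be encoded as vectors $G\in\mathbb R^d$ with $\mathbb EG=g$, in such a way that the GAR is $(\alpha,f)$-BR with $\alpha=0$.*

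Since $\|\nabla Q\|^2\le C\|\nabla Q\|$, the error measured in [1] is $O(1/\sqrt T)$, with no floor.

### 3.4 The Two Thresholds

**Theorem 2.** *Let $1\le f<n/2$. Suppose that some $\epsilon$-DP scheme is exactly resilient, or that some $(\epsilon,\delta)$-DP scheme has efficiency $\rho\ge32n\delta$. Then*
$$n\epsilon\ge\frac{f+\ln d}{100}.$$

The idea is as follows. One Byzantine worker can exploit the whole range of $F$ in one argument. Resilience therefore bounds the oscillation of $F$ in each argument, in every direction. These bounds let us approximate the expected output from roughly $\sqrt d$ samples per argument. So few private samples cannot locate a direction in $\mathbb R^d$, unless the likelihood ratio $e^{n\epsilon}$ lost along the way is a power of $d$.

**Theorem 3.** *(a) Even for $f=0$, the efficiency of an $\epsilon$-DP scheme is at most $\min\{1,n\epsilon^2/d\}$.*

*(b) Let $1\le f<n/2$, $0<\epsilon\le1$, $d\ge(12n)^{20}$ and $n\epsilon^2\le\frac1{32}\ln d$. The efficiency of an $(\epsilon,\delta)$-DP scheme satisfies*
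$$\rho\le32\max\Big\{n\delta,\ \exp\Big(-\frac{\ln^2d}{8192\,n\epsilon^2}\Big)\Big\}.$$

Part (a) is a standard local privacy bound [12], included for comparison. We have not optimized any constant, including the exponent $20$.

**Corollary 1.** *Let $\epsilon^*$ be the infimum of the pure DP budgets that allow exact resilience. Let $\rho^*$ be the supremum of the efficiencies of $\epsilon$-DP schemes.*

1. *For all $n$, $d$ and $1\le f\le n/3$,*
$$\frac{f+\ln d}{100\,n}\le\epsilon^*\le\frac{40\,(f+\ln d)}n.$$
*The same bounds hold for $(\alpha,f)$-BR with unbiased messages. For $f=0$, we have $\epsilon^*=0$.*
2. *Under the conditions of Theorem 1(b), if $d\ge(12n)^{20}$, then*
$$\ln(1/\rho^*)=\Theta\Big(\ln d+\frac{\ln^2d}{n\epsilon^2}\Big).$$
3. *Under the conditions of Theorem 1(c), $\rho^*=\Theta(\min\{1,n\epsilon^2/d\})$. Up to a constant, no attack-free scheme does better.*

**Remark 1.** For $\delta>0$, Theorem 2 needs a condition on $\rho$. Let each worker reveal $g$ with probability $\delta$, and let the server accept only a vector that it receives $f+1$ times. This scheme is $(0,\delta)$-DP and exactly resilient, but it almost never moves.

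**Remark 2.** As in the definition of $(\alpha,f)$-BR, our lower bounds concern one step with independent honest messages. They do not apply to methods with memory or shared randomness. For example, a server that broadcasts a random coordinate can apply Theorem 1 with $d=1$. Also, our schemes use full gradients, and the budget of a whole run still grows with $T$ by composition.

## 4 Conclusion & Open Problems

The obstruction in [1] extends to every unbiased mechanism, but it belongs to the VN condition. Resilience itself becomes possible at $n\epsilon\asymp f+\ln d$. It becomes free, up to a constant, once also $n\epsilon^2\gtrsim\ln d$. Two problems remain open.

1. *Near the breakdown point.* As $f/n\to1/2$, Theorems 1 and 2 no longer match. Is the dimension term of order $\ln d/n$ or $\ln d/(n-2f)$?
2. *Moderate dimension.* Theorem 3(b) requires $d$ to be a large power of $n$. What is the best efficiency between the two thresholds when $n$ and $d$ are comparable?

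## Appendix A: Related Work

**Privacy and robustness.** Allouah et al. [5] give upper and lower bounds under a total privacy budget and heterogeneous data. Islamov et al. [6] work under weaker assumptions, and Xiang et al. [7] treat user-level privacy with a trusted server. These works bound the final error of a multi-step algorithm. Our results are incomparable with theirs, and to our knowledge no threshold for one-step resilience was known.

**Manipulation attacks.** Cheu et al. [10] show that corrupted users can shift a locally private mean by order $f/(n\epsilon)$. This anticipates the scale of our term $f/n$. Their indistinguishability bound includes a sampling error and does not constrain the sign of an expectation, so Lemma 2 needs a different argument. They also observe that public randomness can limit manipulation.

**Ingredients.** Our ballots are the basic one-time RAPPOR encoding [11]. Voting on gradient signs appears in [13], and private selection of large coordinates in [14]. The lower bounds use Hoeffding's decomposition, Lewis's change of basis [15], Maurey's idea of approximation by sampling, and the elementary estimate behind the Gagliardo and Loomis–Whitney inequalities.

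## Appendix B: Proofs Omitted from the Main Paper

### B.1 Proof of Proposition 1

Suppose that the VN condition holds. For $r\in(0,1]$, let $G_r$ be the message on input $(rCe_1,0,\dots,0)$, and let $g_r$ be its mean. These inputs are pairwise adjacent, and
$$\mathbb E\|G_r\|^2<(1+\kappa^{-2})\|g_r\|^2.$$
Hence $G_r\to0$ in probability as $r\to0$. For every $t>0$,
$$\mathbb P[\|G_1\|>t]\le e^\epsilon\,\mathbb P[\|G_r\|>t]+\delta\longrightarrow\delta,$$
so $\mathbb P[G_1\ne0]\le\delta$. Cauchy–Schwarz gives $\|g_1\|^2\le\delta\,\mathbb E\|G_1\|^2$. It follows that $\delta(1+\kappa^{-2})>1$.

Conversely, send $g/\delta$ with probability $\delta$, and $0$ otherwise. This is unbiased and $(0,\delta)$-DP. Its variance is $(1/\delta-1)\|g\|^2$, so the VN condition holds when $\delta>\kappa^2/(1+\kappa^2)$. ∎

### B.2 Proof of Theorem 1

Byzantine workers may behave honestly, so we can assume that there are exactly $h=n-f$ honest workers. An attack adds between $0$ and $f$ to each honest count.

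For the soft vote, put $Z_p=(q+pe^\lambda)^h$ and $Z_q=(p+qe^\lambda)^h$. We have $\langle v^*,g\rangle=\|g\|_\infty$. At most $d$ dictionary vectors have a negative inner product with $g$, and each such product is at least $-\|g\|_\infty$. Thus
$$\langle\mathbb ER,g\rangle\ge\|g\|_\infty\,(Z_p-de^{\lambda f}Z_q).$$
Consequently,
$$\ln\frac{Z_p}{Z_q}\ge\lambda f+\ln2d\quad\Longrightarrow\quad\langle\mathbb ER,g\rangle\ge\frac{Z_p\|g\|}{2\sqrt d}.\tag{1}$$

**(a)** Take $e^\lambda=re^{\epsilon/2}$ with $r=4n/(n-2f)$. By the weighted AM–GM inequality,
$$\Big(\frac{Z_p}{Z_q}\Big)^{1/h}=\frac{1+re^\epsilon}{(1+r)e^{\epsilon/2}}\ge e^{\epsilon(1/2-1/r)}.$$
Therefore $\ln(Z_p/Z_q)-\lambda f\ge\epsilon(n-2f)/4-f\ln r\ge\ln2d$. Now (1) applies. Since $R$ is bounded, the efficiency is positive.

**(b)** Here $h\ge0.95n$ and $\tau:=p-q=\tanh(\epsilon/4)\ge0.24\epsilon$. Take $\lambda=20\ln(2d)/(n\epsilon)\le1$, so that $\tanh(\lambda/2)\ge0.46\lambda$. Then
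$$\ln\frac{Z_p}{Z_q}=2h\operatorname{artanh}\big(\tau\tanh(\lambda/2)\big)\ge\frac{n\epsilon\lambda}{10}\ge\lambda f+\ln2d,$$
and (1) applies.

Next, $\|R\|^2\le\sum_ve^{2\lambda c_v}$. Hoeffding's lemma gives
$$\mathbb E\|R\|^2\le2d\,e^{2\lambda f}e^{2\lambda hp+h\lambda^2/2}\le(2d)^3e^{n\lambda^2/2}Z_p^2.$$
The last step uses $\lambda f\le\ln2d$ and Jensen's inequality $Z_p\ge e^{\lambda hp}$. Together with (1), this is the claimed efficiency.

**(c)** Again $h\ge0.95n$ and $\tau\ge0.24\epsilon$, so $h\tau-f\ge0.178\,n\epsilon$. For $v\ne v^*$, the honest count of $v^*$ minus that of $v$ has mean $h\tau$. It is a sum of $2h$ independent variables of range $1$. By Hoeffding's inequality, it is at most $f$ with probability at most $e^{-n\epsilon^2/32}$.

Suppose that $|\mathcal V|\le\frac14e^{n\epsilon^2/32}$. Then $R=v^*$ with probability at least $3/4$. By symmetry of $\mathcal V$, we always have $\langle R,g\rangle\ge-\langle v^*,g\rangle$. Hence
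$$\|R\|=1,\qquad\langle\mathbb ER,g\rangle\ge\tfrac12\max_{v\in\mathcal V}\langle v,g\rangle.$$
The default dictionary gives efficiency $1/(4d)$.

For the second claim, let $k=\min\{d,\lfloor n\epsilon^2/71\rfloor\}\ge1$. Split the coordinates into $\lceil d/k\rceil\le2d/k$ blocks of size at most $k$. In each block, take a $1$-net of the unit sphere with at most $3^k$ points, and add the negatives of these points. The resulting dictionary satisfies $|\mathcal V|\le2d\,3^k\le\frac14e^{n\epsilon^2/32}$.

Some block of $g$ has norm at least $\sqrt{k/(2d)}\,\|g\|$. Some net point has inner product at least half of this with $g$. The efficiency is therefore at least $k/(32d)\ge\frac1{5000}\min\{1,n\epsilon^2/d\}$. ∎

### B.3 Proof of Proposition 2

Smoothness and Definition 2 give
$$\mathbb EQ(\theta_{t+1})\le\mathbb EQ(\theta_t)-\gamma\sqrt\rho\,\mathbb E\|\nabla Q(\theta_t)\|+L\gamma^2/2.$$
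Summing over $t$ proves the first claim.

For the second, fix an integer $M>C$. Let $W$ have independent coordinates, with $W_j=\pm M$ with probabilities $(1\pm g_j/M)/2$. Then $\mathbb EW=g$, and $W$ is $\epsilon'$-DP for $\epsilon'=d\ln\frac{M+C}{M-C}$. This tends to $0$ as $M\to\infty$.

Let $\iota$ map ballots injectively into $(0,1/2)$. A worker with ballot $Y$ sends $G=W\pm\iota(Y)e_1$, with an independent uniform sign. Then $\mathbb EG=g$. The server reads $\iota(Y)$ as the distance from the first coordinate to the nearest integer, and treats invalid values as empty ballots.

Rescale $F$ so that $\langle\mathbb ER,g\rangle\ge C\|g\|\ge\|g\|^2$. The moment conditions hold because $R$ is bounded and $\|G\|\ge1/2$. ∎

### B.4 Technical Background for the Lower Bounds

Let $\nu$ be the law of $\mathcal M(0,\dots,0)$. For $u\ne0$, let $P_u$ be the law of $\mathcal M(Cu/\|u\|,0,\dots,0)$. The gradient on this input is a positive multiple of $u$.

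Write $F_u=\langle F,u\rangle$. For a function on $\mathcal Y^n$, let $\inf_B$ denote its $\nu$-essential infimum over the arguments indexed by $B$. The operations $\inf_i$ and $\sup_i$ act on the single argument $i$, and $E_i$ integrates that argument against $\nu$. Pointwise inequalities are understood almost everywhere. Throughout, $\sigma$ is uniform on $\{\pm1\}^d$.

**Lemma 1.** *Under either hypothesis of Theorem 2, we may assume that for all $u\ne0$ and $|B|\le f$,*
$$e^{-\epsilon}\nu\le P_u\le e^\epsilon\nu,\qquad\int\inf\nolimits_BF_u\,dP_u^n>0.\tag{2}$$
*Under the second hypothesis, we may also assume that $\|F\|\le1$ and that these integrals are at least $\rho\|u\|/8$.*

*Proof.* Under the first hypothesis, the bounds on $P_u$ are the definition of $\epsilon$-DP.

Under the second, scale $F$ as in Definition 2 and replace it by
$$\frac{\sqrt\rho}4\,F\cdot\mathbf 1\{\|F\|\le4/\sqrt\rho\}.$$
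Since $\mathbb E\|R\|^2\le1$, the truncation changes $\mathbb ER$ by at most $\sqrt\rho/4$ before rescaling. The new rule has norm at most $1$ and satisfies $\langle\mathbb ER,u\rangle\ge3\rho\|u\|/16$ under every attack.

Next, clip the measure $P_u$ to lie between $e^{-\epsilon}\nu$ and $e^\epsilon\nu$. By DP, this removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass $1$ by moving towards $\nu$, either only where the clipped measure exceeds $\nu$ or only where it falls short. The result is within total variation distance $\delta$ of $P_u$. Using it in place of $P_u$ changes $\langle\mathbb ER,u\rangle$ by at most $2n\delta\|u\|\le\rho\|u\|/16$, under any attack.

Finally, let the workers in $B$ draw $k$ independent candidates for their joint message from $\nu^{|B|}$ and send the one that minimizes $F_u$. As $k\to\infty$, monotone convergence gives the claims about $\inf_BF_u$. ∎

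Define the *signal* and the *oscillations*
$$s(u)=\int F_u\,dP_u^n-\int F_u\,dP_{-u}^n,\qquad\omega_i(u)=\int(\sup\nolimits_iF_u-\inf\nolimits_iF_u)\,d\nu^n.$$
Applying (2) to $u$ and to $-u$ with $B=\{i\}$ gives
$$s(u)>\int(F_u-\inf\nolimits_iF_u)\,dP_u^n+\int(\sup\nolimits_iF_u-F_u)\,dP_{-u}^n\ge e^{-n\epsilon}\omega_i(u).\tag{3}$$

**Lemma 2.** *If (2) holds and $f\ge1$, then $f\le3n\epsilon$.*

*Proof.* Suppose that $\epsilon<f/(3n)$. Then $\zeta:=(e^\epsilon-1)/f\le1/(2n)$. Fix $u\ne0$ and put $P^{(t)}=\nu+\frac tf(P_u-\nu)$ for $0\le t\le f$.

By (2), $|P_u-\nu|\le(e^\epsilon-1)\min\{P_u,\nu\}$ as measures. So consecutive measures $P'=P^{(t-1)}$ and $P=P^{(t)}$ satisfy $|P-P'|\le\zeta P$.

Write $P^n-P'^n=\sum_i\mu_i$, where $\mu_i=P'^{\,i-1}\otimes(P-P')\otimes P^{n-i}$. The signed measure $\mu_i$ annihilates functions that do not depend on argument $i$. It also satisfies
$$|\mu_i|\le\zeta(1+\zeta)^{n-1}P^n\le\tfrac1nP^n.$$
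Define $\Lambda\psi=\frac1n\sum_i\inf_i\psi$. Whenever $\psi$ and $\Lambda\psi$ are integrable,
$$\int\psi\,d(P^n-P'^n)=\sum_i\int(\psi-\inf\nolimits_i\psi)\,d\mu_i\le\int(\psi-\Lambda\psi)\,dP^n.$$
Equivalently, $\int\Lambda\psi\,dP^n\le\int\psi\,dP'^n$.

By induction on $t\le f$,
$$n^{-t}\sum_{i_1,\dots,i_t}\inf\nolimits_{\{i_1,\dots,i_t\}}F_u\le\Lambda^tF_u\le F_u.$$
By (2), all these functions are integrable. Iterating the previous inequality gives
$$0<\int\Lambda^fF_u\,dP_u^n\le\int F_u\,d\nu^n.$$
This cannot hold for both $u$ and $-u$. ∎

We use two classical results.

- Khintchine's inequality [16]: $\mathbb E|\langle z,\sigma\rangle|\ge\|z\|/\sqrt2$ for all $z\in\mathbb R^d$.
- Lewis's theorem [15]: if the coordinates of $H\in L_1(\mu;\mathbb R^d)$ are linearly independent, there is an invertible matrix $A$ such that $\tilde H=A^\top H$ satisfies $\int\tilde H\tilde H^\top/\|\tilde H\|\,d\mu=I/\sqrt d$. The integrand is $0$ where $\tilde H=0$.

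**Lemma 3.** *Let $N(u)=\int|\langle H,u\rangle|\,d\mu$ be finite and positive for all $u\ne0$. There is an invertible matrix $A$ such that $N(Au)\le\|u\|$ for all $u$, and $\mathbb EN(A\sigma)\ge\sqrt{d/2}$.*

*Proof.* Take Lewis's matrix. Taking traces gives $\int\|\tilde H\|\,d\mu=\sqrt d$. By Cauchy–Schwarz,
$$N(Au)^2\le\int\frac{\langle\tilde H,u\rangle^2}{\|\tilde H\|}\,d\mu\cdot\int\|\tilde H\|\,d\mu=\|u\|^2.$$
Khintchine's inequality gives the second claim. ∎

The next lemma is the core of both lower bounds.

**Lemma 4.** *Let $(\pi_\sigma)_{\sigma\in\{\pm1\}^d}$ be probability measures on $\mathcal Y$, equivalent to $\nu$, with $\pi_\sigma\le e^\chi\pi_{\sigma'}$ for all $\sigma,\sigma'$. Let $H:\mathcal Y^j\to\mathbb R^d$ satisfy*
$$\int\sup\nolimits_i|\langle H,u\rangle|\,d\pi_\sigma^j\le\|u\|\qquad\text{for all }\sigma,\ i\le j,\ u\in\mathbb R^d.$$
*Then*
$$\mathbb E\Big\langle\sigma,\int H\,d\pi_\sigma^j\Big\rangle\le6\,j^{3/2}\sqrt\chi\;d^{1/4}.$$

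*Proof.* Fix $\sigma$ for now and write $\pi=\pi_\sigma$.

**Step 1: consequences of the hypothesis.** Let $\psi_i(z)$ be the integral of $H$ against $\pi$ in all arguments but the $i$-th, which is set to $z$. Testing against a countable dense set of vectors $u$ gives $\|\psi_i\|\le1$. In particular, $\|\int H\,d\pi^j\|\le1$.

Averaging the hypothesis over $u\in\{\pm1\}^d$ and using Khintchine's inequality gives
$$\int\sup\nolimits_i\|H\|\,d\pi^j\le\sqrt{2d}.$$
For $l\ne i$, we have $\|H\|^2\le\sup_i\|H\|\cdot\sup_l\|H\|$. The first factor does not depend on $y_i$, and the second does not depend on $y_l$. The integral of the product over $(y_l,y_i)$ therefore factorizes. Cauchy–Schwarz in the remaining arguments yields
$$\int\Big(\iint\|H\|^2\,d\pi(y_l)\,d\pi(y_i)\Big)^{1/2}d\pi^{j-2}\le\sqrt{2d}.\tag{4}$$

**Step 2: sampling.** Let $k=\lceil j^2\sqrt d\rceil$. For each $i\le j$, draw $k$ independent samples from $\pi$. Let $\hat\pi_i$ be their empirical measure, and put $\Delta_i=\hat\pi_i-\pi$.

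Write $H(\mu_1,\dots,\mu_j)$ for the integral of $H$ against a product of signed measures. Set $U=H(\hat\pi_1,\dots,\hat\pi_j)$. This is a function of the samples alone, and $\mathbb E[U\mid\sigma]=\int H\,d\pi^j$. Telescoping twice gives
$$U=\int H\,d\pi^j+\sum_i\int\psi_i\,d\Delta_i+\sum_{l<i}H(\hat\pi_1,\dots,\hat\pi_{l-1},\Delta_l,\pi,\dots,\pi,\Delta_i,\pi,\dots,\pi).$$

The first sum consists of $jk$ independent centered vectors, each with second moment at most $k^{-2}$. Its expected norm is at most $\sqrt{j/k}$.

For a term of the second sum, first fix all arguments other than $l$ and $i$. The integral against $\Delta_l\otimes\Delta_i$ is an average of $k^2$ values of the doubly centered version of $H$. These values are uncorrelated, so the second moment is at most $k^{-2}\iint\|H\|^2\,d\pi\,d\pi$. The measures $\hat\pi_1,\dots,\hat\pi_{l-1}$ have mean $\pi$ and are independent of each other and of $(\Delta_l,\Delta_i)$. By the triangle inequality and (4), the term has expected norm at most $\sqrt{2d}/k$. Altogether,
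$$\mathbb E\big[\|U\|\bigm|\sigma\big]\le1+\sqrt{j/k}+\frac{j^2\sqrt{2d}}{2k}\le3.$$

**Step 3: the samples reveal little.** Now let $\sigma$ be random, and let $w$ be its conditional mean given all $jk$ samples. Every conditional probability of $\sigma$ is at most $e^{jk\chi}2^{-d}$. By Jensen's inequality,
$$e^{\|w\|^2}\le\mathbb E\big[e^{\langle w,\sigma\rangle}\bigm|\text{samples}\big]\le e^{jk\chi+\|w\|^2/2}.$$
Thus $\|w\|^2\le2jk\chi\le4j^3\chi\sqrt d$. Finally,
$$\mathbb E\Big\langle\sigma,\int H\,d\pi_\sigma^j\Big\rangle=\mathbb E\langle\sigma,U\rangle=\mathbb E\langle w,U\rangle\le6j^{3/2}\sqrt\chi\,d^{1/4}.\qquad∎$$

### B.5 Proof of Theorem 2

Assume (2). By Lemma 2, $\epsilon>0$. Applying Lemma 4 directly to $F$ would lose a power of $n$, so we apply it to each Hoeffding component.

Put $a=e^\epsilon-1$ and $\phi_u=dP_u/d\nu-1$, so that $|\phi_u|\le a$. For $S\subseteq[n]$, let
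$$H_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,F.$$
Then $F=\sum_SH_S$. The function $H_S$ depends only on the arguments in $S$, and it has $\nu$-mean zero in each of them.

The probability measure $\bar P_u=(1+\phi_u/(2a))\nu$ lies between $\nu/2$ and $3\nu/2$. By centering,
$$\int H_S\,dP_u^n=\int H_S\prod_{i\in S}\phi_u(y_i)\,d\nu^n=(2a)^{|S|}\int H_S\,d\bar P_u^{|S|}.\tag{5}$$
Define
$$N(u)=\sum_{S\ne\emptyset}a^{|S|}\int|\langle H_S,u\rangle|\,d\nu^n.$$
By (3) and (5), $0<s(u)\le2N(u)$ for $u\ne0$.

Let $i\in S$. We have $|(I-E_i)F_u|\le\sup_iF_u-\inf_iF_u$. Each further operator $I-E_l$ is dominated by $I+E_l$, which doubles the integral. With (3), this gives
$$\int\sup\nolimits_i|\langle H_S,u\rangle|\,d\nu^n\le2^{|S|-1}\omega_i(u)\le2^{|S|-1}e^{n\epsilon}s(u).\tag{6}$$
Sum over $S$, using $1+ra\le e^{r\epsilon}$ for $r\ge1$:
$$N(u)\le\tfrac12(1+2a)^ne^{n\epsilon}s(u)\le\tfrac12e^{3n\epsilon}s(u).\tag{7}$$

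The function $N$ has the form required by Lemma 3, on a disjoint union of weighted copies of $\mathcal Y^n$. Let $A$ be the resulting matrix, and put $\pi_\sigma=\bar P_{A\sigma}$. For $|S|=j\ge1$ and $i\in S$, inequality (6) and the bound $s(Au)\le2\|u\|$ give
$$\int\sup\nolimits_i|\langle A^\top H_S,u\rangle|\,d\pi_\sigma^j\le3^je^{n\epsilon}\|u\|.$$
Apply Lemma 4 with $\chi=\ln3$. Using (5) and $j^{3/2}\le2^j$, we obtain
$$\mathbb E\int\langle H_S,A\sigma\rangle\,dP_{A\sigma}^n\le7\,(12a)^je^{n\epsilon}d^{1/4}.$$
The component $S=\emptyset$ cancels in $s$, and $-\sigma$ has the same law as $\sigma$. Hence
$$\mathbb E\,s(A\sigma)\le14\,(1+12a)^ne^{n\epsilon}d^{1/4}\le14\,e^{13n\epsilon}d^{1/4}.$$
By Lemma 3 and (7),
$$\sqrt{d/2}\le\mathbb EN(A\sigma)\le7e^{16n\epsilon}d^{1/4}.$$
Thus $\ln d\le64n\epsilon+10$. Lemma 2 gives $1\le f\le3n\epsilon$, so $f+\ln d\le97n\epsilon$. ∎

### B.6 Proof of Theorem 3

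Suppose that $e^{-\epsilon}\nu\le P\le e^\epsilon\nu$, and let $\ell=\ln(dP/d\nu)$. Since $\mathbb E_Pe^{-\ell}=\mathbb E_\nu e^\ell=1$, Hoeffding's lemma gives
$$\mathbb E_P\ell\le\epsilon^2/2,\qquad\mathbb E_\nu\ell\ge-\epsilon^2/2.\tag{8}$$

**(a)** The bound $\rho\le1$ is immediate. Let all workers send samples from $P_\sigma$, and let $w$ be the conditional mean of $\sigma$ given the messages. By the Donsker–Varadhan inequality, $\|w\|^2/2$ is at most the relative entropy of the posterior with respect to the prior. Its average is the mutual information, which is at most $n\epsilon^2/2$ by (8). Therefore
$$\sqrt{\rho d}\le\mathbb E\langle R,\sigma\rangle=\mathbb E\langle R,w\rangle\le\sqrt{n\epsilon^2}.$$

**(b)** Put $t=\frac1{32}\ln d\ge n\epsilon^2$, $K=e^t$ and $\xi=\exp(-t^2/(8n\epsilon^2))$. Suppose for contradiction that $\rho>32\max\{n\delta,\xi\}$. By Lemma 1, we may assume (2), $\|F\|\le1$ and
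$$s(u)\ge\rho\|u\|/4\ge8\xi\|u\|.$$
Fix $v\ne0$. By (8) and Hoeffding's inequality, $dP_v^n/d\nu^n$ exceeds $K$ with $P_v^n$-probability at most $\xi$. Its reciprocal exceeds $K$ with $\nu^n$-probability at most $\xi$. Hence, for every function $0\le\psi\le2\|u\|$,
$$\int\psi\,dP_v^n\le K\int\psi\,d\nu^n+\frac{s(u)}4,\qquad\int\psi\,d\nu^n\le K\int\psi\,dP_v^n+\frac{s(u)}4.\tag{9}$$
Applying (9) to the two integrands in (3) gives $\omega_i(u)\le2Ks(u)$.

Let $H=F-\int F\,d\nu^n$ and $N(u)=\int|\langle H,u\rangle|\,d\nu^n$. Integrating out one argument at a time shows that
$$N(u)\le\sum_i\omega_i(u)\le2nK\,s(u).\tag{10}$$
Conversely, (9) gives $s(u)\le2KN(u)+s(u)/2$. So $s(u)\le4KN(u)$, and $N(u)>0$ for $u\ne0$.

Since $\sup_i|\langle H,u\rangle|\le|\langle H,u\rangle|+\sup_iF_u-\inf_iF_u$, one more use of (9) yields
$$\int\sup\nolimits_i|\langle H,u\rangle|\,dP_v^n\le K\big(N(u)+\omega_i(u)\big)+\frac{s(u)}4\le10K^3N(u).$$
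Take $A$ from Lemma 3. Apply Lemma 4 to $A^\top H/(10K^3)$, with $j=n$, $\pi_\sigma=P_{A\sigma}$ and $\chi=2\epsilon\le2$. This gives
$$\mathbb E\,s(A\sigma)\le120\sqrt2\,K^3n^{3/2}d^{1/4}.$$
By (10) and Lemma 3, $d^{1/4}\le480K^4n^{5/2}$. As $K^4=d^{1/8}$, we obtain $d^{1/8}\le480n^{5/2}<(12n)^{5/2}$. This contradicts $d\ge(12n)^{20}$. ∎

### B.7 Proof of Corollary 1

For $1\le f\le n/3$, the budget in Theorem 1(a) is at most $\frac{12}n(f\ln12+\ln2d)\le40(f+\ln d)/n$. Theorem 2 gives the lower bound, and Proposition 2 transfers the upper bound to $(\alpha,f)$-BR. For $f=0$, averaging the vectors $W$ of Section B.3 is exactly resilient at arbitrarily small $\epsilon$. This proves item 1.

In item 2, Theorem 1(b) gives the upper bound on $\ln(1/\rho^*)$. Theorem 3(a) gives $\ln(1/\rho^*)\ge\ln(d/n)=\Omega(\ln d)$, which is the full lower bound when $n\epsilon^2>\frac1{32}\ln d$. Otherwise, Theorem 3(b) supplies the remaining term.

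Item 3 follows from Theorems 1(c) and 3(a). ∎
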